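# Multicast Congestion Is Hard Where Path Congestion Is Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for three cases of undirected multicast congestion whose two-terminal versions can be solved exactly. If the requests share a source and have $k$ receivers each, for a fixed $k\ge2$, then the best polynomial-time approximation factor is exactly $k$, unless P = NP. Every constant factor is NP-hard to achieve for some fixed number of requests, and also for requests that form a chain under inclusion. Each bound comes with an unconditional integrality gap.

## 1 The Problem

An instance of multicast congestion consists of an undirected graph $G=(V,E)$ on $n$ vertices and requests $S_1,\dots,S_m\subseteq V$. For each request we must choose a tree that contains its vertices, the *terminals*. The *congestion* of a family of trees or paths is the largest number of members, counted with repetition, that use one edge. We write $OPT$ for the least congestion of a solution. Parallel edges are allowed, since subdividing them does not change $OPT$.

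Vempala and Vöcking [15] found solutions of congestion $O(\log k\cdot OPT+\log n)$ for requests of size $O(k)$, and Carr and Vempala [6] improved this to $O(OPT+\log n)$. This is the guarantee that randomized rounding gives for *path congestion*, where every request is a pair. The known superconstant lower bounds are also those for pairs. Following Andrews and Zhang [3], Andrews et al. [2] proved hardness $\Omega(\log\log n/\log\log\log n)$, assuming that NP has no randomized quasi-polynomial algorithms. One might therefore expect trees to be about as approximable as paths. We show that this fails in three natural cases.

In the first case there is a *common source*: every request consists of the same vertex $r$ and at most $k$ *receivers*. For $k=1$ this is a maximum flow problem. For larger $k$, sending a separate copy of the message to every receiver gives a $k$-approximation. We prove that no better factor is possible for any fixed $k\ge 2$, unless P = NP. We also show that $\lceil k\lambda\rceil$ is exactly the worst congestion among instances of fractional congestion $\lambda$.

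In the second case the number $m$ of requests is fixed. Path congestion is then solvable in polynomial time [14]. We prove that multicast congestion is NP-hard to approximate within $\Omega(\log\log m/\log\log\log m)$, even with a common source.

In the third case the requests are *nested*: $S_1\supseteq\dots\supseteq S_m$. This models a layered stream, in which each receiver subscribes to an initial segment of the layers. When all the sets are equal, Lau's theorem on packing Steiner trees [10] gives a constant factor. We prove that for nested sets every constant factor is NP-hard, and that the integrality gap is unbounded.

The best earlier hardness factor that we know in any of these cases is 2, from the NP-completeness of finding two edge-disjoint Steiner trees [9]. For unrestricted instances we do not improve the dependence on $n$ obtained in [2].

Section 2 describes the relaxations. Section 3 builds a graph with many terminal pairs in which few paths of low congestion can join terminals of the same color, however copies of the graph are glued together. As in [2, 3], it encodes a two-prover game by paths, bounds long paths by counting edges, and controls short paths by girth. The additional point is stability under gluing, which we need because a tree may connect its terminals in any order. Gluing copies in a row settles the first two cases (section 4). For nested requests we glue them along a torus of high dimension, and give each terminal set its own length scale (section 5).

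## 2 The Relaxations

The cut relaxation LP1 of [15] is

$$
\begin{aligned}
\min\ z\qquad&\\
\sum_{e\text{ leaves }X}x_{te}&\ge1 &&\forall t,\ \forall X\subset V\text{ with }\emptyset\ne X\cap S_t\ne S_t\\
\sum_t x_{te}&\le z&&\forall e\in E\\
0\le x_{te}&\le 1&&\forall t,\ \forall e\in E.
\end{aligned}
$$

The relaxation LP2 of [15] sends flows between pairs of terminals of each request. For every split of the request, the flows between its two sides must have total value at least 1, and $z$ bounds the total flow on an edge. Let LP3 choose a probability distribution on trees for each request and minimize the largest expected load of an edge. Using the same names for the optimal values, we have

$$LP1\le LP2\le LP3\le OPT.$$

The first inequality is in [15, Theorem 1]. The proof of that theorem turns a tree into flows that put load at most 1 on its edges, and averaging gives the second inequality. Our gaps hold for LP3, and hence for all three programs.

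The following upper bound is a standard use of flow integrality.

**Theorem 1.** *With a common source and at most $k$ receivers per request, a solution of congestion at most $\lceil k\cdot LP1\rceil\le k\cdot OPT$ can be found in polynomial time.*

*Proof.* Take an optimal solution of LP1. The capacities $x_{te}$ support a unit flow from $r$ to any one receiver of request $t$. Add these flows over all requests and receivers. The sum is a single-source flow with integer demands and load at most $k\cdot LP1$. So there is an integral flow for the same demands under capacities $\lceil k\cdot LP1\rceil$. Decompose it into paths. The paths assigned to a request contain a tree for it. □

We will extract paths from trees by a familiar pairing argument.

**Lemma 1.** *A tree with $b$ marked vertices contains $\lfloor b/2\rfloor$ edge-disjoint paths, each joining two distinct marked vertices.*

*Proof.* Choose $\lfloor b/2\rfloor$ disjoint pairs of marked vertices with least total distance. If two of their paths shared an edge, exchanging partners would reduce the total. □

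## 3 Rigid Blocks

A *block* is a graph with $M$ pairs $(s_\gamma,t_\gamma)$ of vertices, called *ports*. The $2M$ ports are distinct. Each index $\gamma$ has one of $d$ colors, which its two ports inherit. The block is *balanced* if each color has $M/d$ indices. It is *routable* if its pairs can be joined by edge-disjoint paths.

An *assembly* is obtained from $T$ disjoint copies of a block by identifying ports. Each identification merges $t_\gamma$ in one copy with $s_\gamma$, for the same $\gamma$, in another copy. No port of a copy takes part in more than one identification. A *link* is a simple path in the assembly whose ends are distinct ports of the same color.

Let $w\ge2$ be an integer. A block is *$w$-rigid* if, for every $T$ and every assembly of $T$ copies, each family of links with congestion less than $w$ has fewer than $TM/w^2$ members.

We construct rigid blocks from two ingredients.

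**Conflict systems.** A *conflict system* has a set $U$ of variables and a set $A$ of labels. The elements of $U\times A$ are *literals*, and certain sets of $w$ literals are *conflicts*. The system is *satisfiable* if one literal can be chosen for each variable so that no conflict contains two chosen literals. It is *dense* if every set of at least $|U|/(12w^3)$ literals contains a conflict.

All our systems will have at most $\alpha=w^\kappa$ labels and at most $\Delta=w^{\kappa w}$ conflicts per variable, for an absolute integer constant $\kappa$. One example is the *complete system*, in which $|U|=12w^4$, $|A|=w^2$, and every set of $w$ literals is a conflict. It is dense.

For hardness we use the following consequence of the PCP theorem [4], its regular form [8], and parallel repetition [13]. Given $0<\eta\le1/2$ and a 3CNF formula $\varphi$, one can construct in time $|\varphi|^{O(\log(1/\eta))}$ a bipartite graph with sides $U,U'$, label sets $A,A'$ for the two sides, and a map $\pi_{uv}:A\to A'$ for each edge $uv$. The vertices of $U$ have equal degree. All degrees, and $|A|$, are at most $\eta^{-O(1)}$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\eta$ fraction of the edges.

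**Lemma 2.** *In time $|\varphi|^{O(\log w)}w^{O(w)}$ one can construct a conflict system that is satisfiable if $\varphi$ is satisfiable, and dense otherwise.*

*Proof.* Take $\eta=1/(12w^5)$. A set of $w$ literals $(u_i,a_i)$ is a conflict if all the $u_i$ are equal, or if they have a common neighbor $v$ for which the $w$ values $\pi_{u_iv}(a_i)$ are distinct. The size bounds hold for a suitable $\kappa$. A labeling that satisfies every edge uses at most one literal from each conflict.

Suppose that $\varphi$ is unsatisfiable. Let $X$ be a set of literals containing no conflict, and let $U_X$ be the set of its variables. Then $|X|\le(w-1)|U_X|$. Label each variable of $U_X$ according to one of its literals in $X$. These labels project to at most $w-1$ values at each $v\in U'$, and we give $v$ the most frequent one. This satisfies at least a fraction $|U_X|/((w-1)|U|)$ of the edges. Therefore $|X|\le(w-1)^2\eta|U|<|U|/(12w^3)$. □

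**Tuples without short cycles.** The second ingredient comes from the deletion method of Erdős and Hajnal [7].

**Lemma 3.** *Let $q,R$ be positive integers and let $0<\delta<1$. Put*

$$K=\lceil16w\delta^{-w}\rceil,\qquad D=(qKw)^2,\qquad N=2(qKw^2)^R.$$

*There are lists $F_1,\dots,F_q$ of tuples in $[N]^w$ with the following properties. Here $J$ is the bipartite multigraph that joins each tuple of each list to its $w$ entries.*

1. *Every point of $[N]$ has degree at most $D$ in $J$.*
2. *$J$ has no parallel edges and no cycle of length at most $2R$.*
3. *If $X_1,\dots,X_w\subseteq[N]$ each have at least $\delta N$ elements, then every list meets $X_1\times\dots\times X_w$.*

*A randomized algorithm running in time $N^{O(1)}$ produces lists that always satisfy 1 and 2, and that satisfy 3 with probability at least $1/2$.*

*Proof.* Fill each list with $KN$ independent uniform tuples. A given list has in expectation at least $16wN$ tuples in a given product as in 3. By the Chernoff bound, it has fewer than $8wN$ with probability at most $\exp(-2wN)$. There are at most $q2^{wN}$ choices of list and product. So with probability at least $3/4$, all these counts are at least $8wN$.

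The expected number of cycles of length $2\ell$ in $J$, including the case $\ell=1$, is at most $(qKN)^\ell w^{2\ell}N^{-\ell}$. The sum over $\ell\le R$ is at most $N$.

The tuples have $qKwN$ entries in all. By Markov's inequality, a given entry equals at least $D$ others with probability at most $qKw/D$. So the expected number of tuples that contain a point of degree above $D$ is at most $N$.

Delete those tuples. Then, while a cycle of length at most $2R$ remains, delete one of its tuples. With probability at least $3/4$ we delete at most $8N<8wN$ tuples. □

It matters that $D$ does not depend on $R$.

**The construction.** Fix a conflict system. Apply Lemma 3 with

$$q=w3^w\Delta,\qquad \delta=\frac1{12w^3\alpha},\qquad R=2w^3L,\quad\text{where } L=3\alpha(2D+1).$$

A *pattern* is a sequence $((u_i,a_i,\sigma_i))_{i=1}^w$, where the $(u_i,a_i)$ are the literals of a conflict in a fixed order and each $\sigma_i\in\{1,2,3\}$. A pattern shares a variable with fewer than $q$ others. We can therefore give each pattern a *type* in $[q]$ so that distinct patterns sharing a variable have different types.

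The graph $B_0$ has $M_0=|U|N$ pairs and is built in two steps.

1. For each $\gamma=(u,x)\in U\times[N]$, make a *gadget*. It consists of internally disjoint $s_\gamma$–$t_\gamma$ paths, one for each label $a$. Each path is the concatenation of three *sections* $(\gamma,a,1)$, $(\gamma,a,2)$, $(\gamma,a,3)$, each with $2D+1$ edges. A gadget has at most $L$ edges.
2. For each pattern $\rho=((u_i,a_i,\sigma_i))_i$, say of type $j$, and each tuple $\tau=(x_1,\dots,x_w)$ of $F_j$, consider the $w$ sections $((u_i,x_i),a_i,\sigma_i)$. Take a previously unused edge in an even position of each, and identify these $w$ edges into one *shared* edge.

All other edges are *private*.

To see that step 2 is possible, let $I$ be the bipartite graph that joins each $(\rho,\tau)$ to its $w$ gadgets. The map $(u,x)\mapsto x$, $(\rho,\tau)\mapsto\tau$ is a homomorphism from $I$ to $J$. It is injective on every neighborhood, because the entries of a tuple are distinct and a variable lies in at most one pattern of each type. So every gadget has degree at most $D$ in $I$, and there are enough even positions. It also follows that $I$ has no cycle of length at most $2R$.

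Let $H$ be obtained from $B_0$ by identifying each $s_\gamma$ with $t_\gamma$. In $H$, a gadget is a union of cycles, its *petals*, that meet only at its *center*. The shared edges form a matching that avoids the centers. A vertex lying in two gadgets is an end of a shared edge, and a gadget containing an end of a shared edge contains the whole edge.

The degrees in $H$ are at most $2\alpha+w$. Color the indices greedily with $d=(2\alpha+w)^{R+1}$ colors, so that distinct centers of the same color are at distance more than $R$ in $H$. This makes $B_0$ a block.

**Lemma 4.** *In any assembly of copies of $B_0$, every link of length at most $R$ contains a whole section of some copy.*

*Proof.* We first show that a cycle $Y$ of $H$ of length at most $R$ contains all the edges of some petal, with at most one exception.

If all private edges of $Y$ lie in one gadget, then so does $Y$, and $Y$ is a petal. Otherwise, split the cyclic sequence of private edges of $Y$ into maximal runs from one gadget. The $j$th run spans a subpath $Y_j$ of $Y$ inside a gadget $\gamma_j$, and cyclically consecutive gadgets differ. The last vertex of $Y_j$ and the first vertex of $Y_{j+1}$ lie on a shared edge $e_j$ that belongs to both gadgets.

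Thus $\gamma_1,e_1,\gamma_2,e_2,\dots$ is a closed walk of length at most $2R$ in $I$. It contains no cycle, so it backtracks, which means that $e_{j-1}=e_j$ for some $j$. The path $Y_j$ then joins the two ends of $e_j$ and begins with a private edge. So $Y_j+e_j$ is a cycle in one gadget, that is, a petal.

Now map the assembly to $H$ in the natural way. Distinct edges at a vertex have distinct images. By the choice of colors, the two ends of a link of length at most $R$ have the same image. Take a minimal subpath of positive length whose ends have the same image $v$. It maps onto a cycle, which contains a petal except for at most one edge.

At most one section of this petal contains the missing edge, and at most one has $v$ in its interior. A remaining section is traversed without interruption. It has no center in its interior, so this traversal stays in a single copy of $B_0$. □

**Lemma 5.** *If the conflict system is dense, then $B_0$ is $w$-rigid.*

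*Proof.* Take a family of links with congestion less than $w$ in an assembly of $T$ copies. The assembly has at most $TM_0L$ edges. So the number of links longer than $R$ is less than $wTM_0L/R=TM_0/(2w^2)$.

Let each remaining link select one section that it contains, as Lemma 4 allows. A section is selected fewer than $w$ times. It therefore suffices to show that each copy has fewer than $M_0/(2w^3)$ selected sections.

Suppose that some copy has at least this many. Call a triple $(u,a,\sigma)$ *popular* if the section $((u,x),a,\sigma)$ of this copy is selected for at least $\delta N$ values of $x$. The other triples account for fewer than $3\alpha|U|\delta N=M_0/(4w^3)$ selected sections. So more than $|U|/(4w^3)$ triples are popular, and they involve more than $|U|/(12w^3)$ literals.

These literals contain a conflict, so some pattern consists entirely of popular triples. By property 3 of Lemma 3, one of the shared edges made for this pattern lies in $w$ selected sections. They were selected by $w$ different members of the family, which contradicts the bound on the congestion. □

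The later sections use only the following summary.

**Theorem 2.** *There are functions $d(w)\le f(w)=2^{2^{O(w\log w)}}$, with $d(w)\ge2$, such that the following hold for all $w\ge2$. All blocks mentioned are balanced and have $d(w)$ colors.*

*(a) Some $w$-rigid block of size at most $f(w)$ has a fractional routing of its pairs with load at most $1/w$ on every edge.*

*(b) For fixed $w$, a deterministic polynomial-time algorithm maps a 3CNF formula $\varphi$ to a block that is routable if $\varphi$ is satisfiable, and $w$-rigid otherwise.*

*(c) For variable $w$, a randomized algorithm does the same in time $|\varphi|^{O(\log w)}f(w)$, except that rigidity holds only with probability at least $1/2$.*

*Proof.* To balance $B_0$, take the disjoint union of $d$ copies, one for each cyclic shift of the colors. An assembly of the union is a disjoint union of $d$ assemblies of $B_0$, with colors renamed. So rigidity is preserved, and so are the routings.

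The numbers $q,K,D,L,R$ are at most $w^{O(w)}$. Hence $N$ and $d$ are at most $2^{2^{O(w\log w)}}$, which gives the bounds on size and time.

For (a), use the complete system and split each pair evenly among the $w^2$ paths of its gadget. An edge lies on at most $w$ such paths.

For (b) and (c), use Lemma 2. If the system is satisfiable, route the pair $(u,x)$ along the path of the label chosen for $u$. A conflict has at most one chosen literal, so no shared edge is used twice. If the system is dense, apply Lemma 5. The lists of Lemma 3 depend only on $w$. They are found by exhaustive search in (b) and at random in (c). □

## 4 The Threshold for a Common Source

We make the edges at the source scarce, so that many trees must connect receivers to each other without passing through the source. Braverman and He [5] also combine a bottleneck at a common source with distant receivers, in order to separate fractional tree packing from network coding. In our instances the fractional packing is good, and the obstacle is integrality.

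**Theorem 3.** *Fix $k\ge2$ and consider instances with a common source and $k$ receivers per request.*

*(a) For every rational $\lambda>0$, some instance has $LP1=LP2=LP3=\lambda$ and $OPT=\lceil k\lambda\rceil$.*

*(b) For every fixed integer $C\ge1$, it is NP-hard to distinguish $OPT\le C$ from $OPT\ge kC$.*

*Proof.* Let $C,P$ be positive integers and put $w=\max\{kC,P\}$. Assemble $k-1$ copies of a block in a row, identifying each $t_\gamma$ with $s_\gamma$ in the next copy. Each index $\gamma$ now has $k$ ports. Join a new vertex $r$ to the first of them by $P$ parallel edges. For each $\gamma$, make $C$ requests, each consisting of $r$ and the $k$ ports of $\gamma$.

We claim that $OPT\ge kC/P$ if the block is $w$-rigid. Suppose that a solution has congestion $z<kC/P$. Then $z<w$ and $zP\le kC-1$. Let $b$ be the number of trees in which $r$ has degree less than $k$. Counting the uses of the $PM$ edges at $r$ gives

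$$k(CM-b)+b\ \le\ zPM\ \le\ (kC-1)M,$$

so $b\ge M/(k-1)$. In each of these $b$ trees, two receivers remain connected when $r$ is removed, and the path between them is a link. Rigidity gives $b<(k-1)M/w^2<M/(k-1)$, a contradiction.

For (a), write $\lambda=C/P$ and use the block of Theorem 2(a). Let each request choose one of its $P$ source edges uniformly, and follow the fractional routing in every copy. A source edge has load at most $C/P$, and any other edge has load at most $C/w\le C/P$. So $LP3\le\lambda$. The cut around $r$ gives $LP1\ge\lambda$. The claim and Theorem 1 now give $OPT=\lceil k\lambda\rceil$.

For (b), take $P=1$ and use Theorem 2(b). A routable block gives $OPT\le C$, and a rigid block gives $OPT\ge kC$. □

Since $C$ is arbitrary, no polynomial-time algorithm guarantees congestion $(k-\varepsilon)OPT+g(k)$, for any $\varepsilon>0$ and any function $g$, unless P = NP. Letting $k$ grow gives a bound in terms of $n$.

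**Corollary 1.** *There are arbitrarily large instances with a common source in which $LP3=1$ and $OPT=\Omega(\log\log n/\log\log\log n)$. No polynomial-time algorithm approximates instances with a common source within $o(\log\log n/\log\log\log n)$, unless 3SAT on formulas of size $s$ has a bounded-error randomized algorithm running in time $s^{O(\log\log\log s)}$.*

*Proof.* Take $C=P=1$ and $k=w$ in the construction above. The gap instance has $OPT=w$ and at most $wf(w)$ vertices.

For hardness, use Theorem 2(c) with $w=\Theta(\log\log s/\log\log\log s)$ chosen so that $f(w)\le s$. The running time and $n$ are at most $s^{O(\log\log\log s)}$, so $w=\Omega(\log\log n/\log\log\log n)$. A satisfiable formula gives $OPT=1$. An unsatisfiable formula gives $OPT\ge w$ with probability at least $1/2$. □

Rigidity constrains all paths between ports of one color, including ports of different indices. This allows us to merge requests.

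**Theorem 4.** *For every $w\ge2$ there is an $m\le2^{2^{O(w\log w)}}$ such that, for instances with $m$ requests and a common source, it is NP-hard to distinguish $OPT=1$ from $OPT\ge w$. Some such instance has $LP3\le1$ and $OPT\ge w$.*

*Proof.* Use the graph of Theorem 3 with $k=w$ and $C=P=1$. Make one request for each color, consisting of $r$ and all ports of that color. Thus $m=d(w)$. Each new request is a union of old ones, all containing $r$, so the integral and fractional solutions of congestion 1 carry over.

Suppose that the block is $w$-rigid and a solution has congestion less than $w$. Removing $r$ from the trees leaves at most $(w-1)M$ components in total. The requests have $wM$ receivers in total. Apply Lemma 1 in every component, marking the receivers of its request. This gives at least $(wM-(w-1)M)/2=M/2$ links.

Links from the same tree are edge-disjoint, so the family has congestion less than $w$. But rigidity allows fewer than $(w-1)M/w^2\le M/4$ links. Both statements now follow from Theorem 2. □

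We can add further requests on pendant edges at $r$. So for every sufficiently large fixed $m$, a factor $\Omega(\log\log m/\log\log\log m)$ is NP-hard.

## 5 Nested Requests

In a chain, the terminals of one request belong to all the larger requests, so a request can no longer have a color of its own. We instead turn the colors into directions in a torus. Terminals lie on a sequence of ever coarser lattices, and the coarser lattices are requested more often. (Point sets at geometrically separated scales also appear in the on-line lower bound of Alon and Azar [1].)

Each lattice needs only a small part of the network, but together they need a constant fraction of it. A tree that moves far in direction $i$ through the blocks must contain many links of color $i$, and rigidity limits the total supply of links.

**Theorem 5.** *For every fixed $w\ge3$, it is NP-hard to distinguish nested instances with $OPT=1$ from nested instances with $OPT\ge w$. This holds with a number of distinct terminal sets that depends only on $w$. There is also a nested instance with $LP3\le1$, $OPT\ge w$ and $\log\log\log\log n=O(w\log w)$.*

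*Proof.* Take a block from Theorem 2(a) or (b), with $M$ pairs and $d$ colors. Put

$$\beta=8w,\qquad Q=\beta^{d-1},\qquad \Lambda=(\mathbb Z/\beta^{Q+1}\mathbb Z)^d,\qquad T=|\Lambda|.$$

The distance between two points of $\Lambda$ is the largest cyclic distance in any coordinate. We write $\mathbf e_i$ for the $i$th unit vector. Coordinates are written in base $\beta$, with digit positions numbered from 0.

*The instance.* Place a copy $B_x$ of the block at each $x\in\Lambda$. For each $\gamma$ of color $i$, identify $s_\gamma$ in $B_x$ with $t_\gamma$ in $B_{x-\mathbf e_i}$, and call this port $(x,\gamma)$. The result is an assembly of $T$ copies.

For $0\le\ell<Q$, let $\Gamma_\ell$ be the set of points whose coordinates are all multiples of $\beta^{\ell+1}$. Add a new vertex $h_p$, called a *hub*, for each $p\in\Gamma_0$. The requests of *level* $\ell$ are

$$m_\ell=M(Q-1)^\ell\quad\text{copies of the set}\quad\{h_p:p\in\Gamma_\ell\}.$$

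These $Q$ sets are nested.

It remains to attach the hubs. An *offset* of level $\ell$ and color $i$ is a vector $o\in\{0,\dots,\beta^\ell-1\}^d$ such that $o_i=0$ and, in each digit position below $\ell$, some coordinate of $o$ has a nonzero digit. There are $(Q-1)^\ell$ such offsets.

A *strand* is specified by a level $\ell$, a point $p\in\Gamma_\ell$, an index $\gamma$ of some color $i$, and an offset $o$ of level $\ell$ and color $i$. Put $p'=p+\beta^{\ell+1}\mathbf e_i$. For this strand we add two edges, called *spokes* of level $\ell$. One joins $h_p$ to $(p+o,\gamma)$, and the other joins $h_{p'}$ to $(p'+o,\gamma)$. The strand *owns* the pair $\gamma$ in each of the copies

$$B_{p+o+j\mathbf e_i},\qquad 0\le j<\beta^{\ell+1}.$$

Paths for these pairs, together with the two spokes, connect $h_p$ to $h_{p'}$.

The pair $\gamma$ in a copy $B_x$ has at most one owner. Indeed, $\ell$ must be the first digit position in which all coordinates of $x$ other than the $i$th vanish. Then $p$ is obtained by rounding the coordinates of $x$ down to multiples of $\beta^{\ell+1}$, and $o$ is determined as well.

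There are $m_\ell|\Gamma_\ell|$ strands of level $\ell$, and $|\Gamma_\ell|\beta^{\ell+1}=T/Q^{\ell+1}$. So the number of owned pairs is

$$W=\sum_{\ell=0}^{Q-1}m_\ell|\Gamma_\ell|\beta^{\ell+1}=TM\left(1-\left(1-\frac1Q\right)^Q\right)\ge\frac{TM}2.\tag{1}$$

*The upper bound.* View each strand of level $\ell$ as an edge between its two hubs. Since the block is balanced, these edges form $m_\ell/d$ copies of the $d$-dimensional torus grid on $\Gamma_\ell$, whose side is at least $\beta$. This grid is simple, connected, vertex-transitive and $2d$-regular, so it is $2d$-edge-connected [11]. Hence it has $d$ edge-disjoint spanning trees [12].

Every request can therefore be given its own spanning tree of strands. Replace each strand by its spokes and by paths for the pairs it owns. Each spoke is used at most once, and each pair of each copy is routed at most once. A routable block thus gives $OPT=1$, and the block of Theorem 2(a) gives $LP3\le1$.

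*The lower bound.* Suppose that the block is $w$-rigid and a solution has congestion less than $w$. Give the hub $h_p$ the position $p$, and the port $(x,\gamma)$ the position $x$.

The number $|\Gamma_\ell|$ is even. By Lemma 1, each tree of level $\ell$ contains $|\Gamma_\ell|/2$ edge-disjoint paths between distinct terminals. The ends of each path have positions at distance at least $\beta^{\ell+1}$. Over all trees we obtain a family of paths with congestion less than $w$, whose end-to-end distances sum to at least $W/2$.

Take one path $\Pi$ of this family, and a coordinate $i$ in which the distance between its ends is attained. Removing the hubs and spokes from $\Pi$ leaves *segments* in the assembly, each beginning and ending at a port. There are half as many segments as spokes.

Consider a segment from $(x,\gamma)$ to $(y,\gamma')$. List $B_x$, then the copies containing the successive edges of the segment, then $B_y$. Each step in this list takes place at its own vertex of the segment, and that vertex lies in both copies. So a step changes coordinate $i$ only at a port of color $i$, and then by at most one. If the segment contains $j$ ports of color $i$, it follows that $x_i$ and $y_i$ have cyclic distance at most $j$. Cutting the segment at these ports yields $\max\{j-1,0\}$ edge-disjoint links.

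Let $b(\Pi)$ be the number of links obtained from all segments of $\Pi$. Each segment moves coordinate $i$ by at most one more than its number of links. A spoke of level $\ell$ moves it by at most $\beta^\ell-1$. As there are no more segments than spokes,

$$\text{distance between the ends of }\Pi\ \le\ b(\Pi)+\sum_{\text{spokes }e\text{ of }\Pi}\beta^{\operatorname{level}(e)}.\tag{2}$$

Sum (2) over the family. Each spoke is used fewer than $w$ times, so

$$\frac W2\ \le\ \sum_\Pi b(\Pi)+w\sum_{\ell=0}^{Q-1}2m_\ell|\Gamma_\ell|\beta^\ell\ =\ \sum_\Pi b(\Pi)+\frac W4.$$

By (1), we have found at least $TM/8$ links with congestion less than $w$. Rigidity allows fewer than $TM/w^2\le TM/9$. Hence $OPT\ge w$.

*The size.* For fixed $w$, the numbers $d$, $Q$ and $T$ are constants, so the reduction runs in polynomial time. The gap instance has $n\le T(f(w)+1)$ vertices, where $\log T=(Q+1)d\log\beta$. So $\log\log n\le2^{2^{O(w\log w)}}$, as required. □

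## 6 Open questions

Nested requests have an $O(\log m)$-approximation. The requests $S_t$ with $2^j\le t<2^{j+1}$ are all contained in $S_{2^j}$, which is spanned by at least $2^j$ trees of an optimal solution. So each such group can be served with congestion $O(OPT)$ by [10]. Theorem 5 rules out a constant factor, but its gap grows very slowly. What is the true rate?

The nested instances of Theorem 5 have a bounded number of distinct sets, but the number of requests grows with the formula. Is every constant factor NP-hard for some fixed number of nested requests?

Finally, Theorem 3 gives the exact threshold for a common source and $k$ receivers. We do not know the threshold for $m$ requests, or whether the bound of Theorem 4 has the right order.
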